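# The Depth of Metastability of the Hybrid Steepest Descent Method over Finitely Many Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a uniform rate of metastability for the Hybrid Steepest Descent Method must iterate its counterfunction when the mappings are the projections onto $N$ half-spaces with a common point. For a strict contraction and step sizes that tend to zero with divergent sum, $\binom N2$ iterations suffice at every accuracy. In dimension at least $N$ and at accuracy $\varepsilon\le N^{-5}/36$, at least $N^2/2-10N^{5/3}$ iterations are necessary. This lower bound holds for every convergent method whose iterates depend continuously on the half-spaces. For a constant contraction, dimension $d\ge4$ and $\varepsilon\le1/18$, the optimal number has order $\min\{N^2,Nd,\varepsilon^{-2}\}$.

## 1 Introduction

Let $S_1,\dots,S_N$ be closed convex subsets of a real Hilbert space $H$ with nonempty intersection $S$, and let $\mathcal G$ be a $\tau$-contraction, $\tau<1$. The Variational Inequality Problem (VIP) for $I-\mathcal G$ asks for $u^*\in S$ with
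$$\langle\mathcal Gu^*-u^*,v-u^*\rangle\le0\quad\text{for all }v\in S.$$
Yamada's Hybrid Steepest Descent Method (HSDM) [16] approximates $u^*$ using only the projections $T_i:=P_{S_i}$, taken cyclically:
$$u_{n+1}:=(1-\lambda_{n+1})T_{[n+1]}u_n+\lambda_{n+1}\mathcal GT_{[n+1]}u_n.\tag{1}$$

Körnlein [12] extracted a rate of metastability for (1), valid for nonexpansive $T_i$ with a modulus for Bauschke's condition. His bound nests the counterfunction about $p^{\,i_0}$ times, where $p$ grows polynomially and $i_0$ logarithmically in $1/\varepsilon$. We call the least possible number of nested evaluations the *depth*; Section 3 gives the definition.

The motivation given in [12] for finite families is that the individual projections may have closed forms. We determine how far the bound can be improved in the basic such case, that of $N\ge2$ half-spaces. Assume $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

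1. The depth is at most $\min\{\binom N2,N\dim H\}$, whatever $\varepsilon$ and $\tau$ are (Theorem 5.3).
2. If $\dim H\ge N$ and $\varepsilon\le N^{-5}/36$, the depth is at least $N^2/2-10N^{5/3}$ (Theorem 7.2).
3. If $\mathcal G$ is constant, $\dim H\ge4$ and $\varepsilon\le1/18$, the depth has order $\min\{N^2,N\dim H,\varepsilon^{-2}\}$ (Theorem 6.3).

Thus, asymptotically, each angle between two normals costs one nested evaluation. The lower bounds apply to all continuous convergent methods, so other step sizes or another fixed order of the projections do not help. We do not determine the lower-order term in the second statement.

## 2 Relation to Earlier Work

For constant $\mathcal G$, (1) is Bauschke's iteration [3]. Rates of metastability are known for the theorems of Browder and Wittmann [9], for Bauschke's theorem [6], for viscosity methods [10] and for Dykstra's algorithm [15]. These rates are uniform in the mappings, and the number of nested evaluations in them tends to infinity as $\varepsilon\to0$. Rates of convergence are available for polyhedra and under error bounds [2, 5], but their constants depend on the conditioning of the instance. We know of no earlier bound on the depth for half-spaces that is independent of the accuracy, and of no quadratic lower bound.

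Several ideas below are borrowed.

- Depth is modelled on the rates that Kohlenbach and Safarik [11] derive from bounds on mind changes.
- Our critical values are variants of the quantities that characterize Hoffman constants in [14].
- Lemma 4.2 is an effective form of the idea behind Abhyankar's inequality for valuations [1].
- The $\varepsilon^{-2}$ upper bound uses the $\varepsilon$-projection argument of [9, 6].
- Lemma 6.2 adapts the flags with which Ziegler [17] proved linear lower bounds on the discrete advice needed in linear algebra.
- Simulating quadratically many inequalities by linearly many was suggested by work on extended formulations of polygons [8, 13].

## 3 Rate of Metastability versus Depth

Let $C$ be the closed unit ball of $H$. An *instance* consists of a $\tau$-contraction $\mathcal G:C\to C$, a point $u_0\in C$, and half-spaces
$$S_i=\{x:\langle a_i,x\rangle\le b_i\},\qquad\|a_i\|=1,\quad b_i\ge0\qquad(1\le i\le N).$$
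This is only a normalization. For a contraction of $H$, take a point $v\in S$ as origin and a unit of length at least $\max\{\|u_0-v\|,\|\mathcal Gv-v\|/(1-\tau)\}$. All iterates stay in $C$. We write
$$\operatorname{res}(x):=\max_i\|T_ix-x\|=\max_i(\langle a_i,x\rangle-b_i)_+,\qquad S^\delta:=\{x:\operatorname{res}(x)\le\delta\}.$$

A *counterfunction* is a nondecreasing $g:\mathbb N\to\mathbb N$ with $g(n)\ge n$. It gives the right endpoint of an interval, written $n+g(n)$ in [12]. Fix $\varepsilon\in(0,1]$ and a class of instances. A functional $\Phi$ is a *rate of metastability* for the class if, for every instance in it and every counterfunction $g$,
$$\exists n\le\Phi(g)\ \forall i,j\in[n;g(n)]\ \big(\|u_i-u_j\|\le\varepsilon\big).$$

**Definition 3.1.** The *depth* at accuracy $\varepsilon$ is the least $B$ for which some nondecreasing $\omega:\mathbb N\to\mathbb N$ makes
$$\Phi(g):=(\omega\circ g)^{(B)}(\omega(0))$$
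a rate of metastability. The function $\omega$ may depend on $\varepsilon$, the class and the step sizes, and need not be computable.

Depth $0$ means that there is a uniform rate of convergence. If some rate evaluates $g$ at most $B$ times, even adaptively, then the depth is at most $B$. To see this, let $\omega(n)$ bound the finitely many queries and outputs that can occur when all previous answers are at most $n$.

## 4 A Quantitative Solution to the VIP over Half-Spaces

The *critical values* of an instance are the numbers
$$\gamma_I:=\operatorname{dist}\big(0,\operatorname{conv}\{a_i:i\in I\}\big),\qquad\emptyset\ne I\subseteq\{1,\dots,N\}.$$
A gap between critical values yields an approximate solution to the VIP.

**Lemma 4.1.** *Suppose $0<\delta<\alpha$ and no critical value lies in $[\delta,\alpha)$. Let $z\in C$ be the fixed point of $P_{S^\delta}\circ\mathcal G$. Then*
$$\langle\mathcal Gz-z,x-z\rangle\le2\operatorname{res}(x)/\alpha\quad\text{for all }x\in H.$$

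*Proof.* The point $z$ exists because $P_{S^\delta}$ is nonexpansive and fixes $0$. Let $I:=\{i:\langle a_i,z\rangle=b_i+\delta\}$. By Farkas' lemma, $\mathcal Gz-z=\sum_{i\in I}y_ia_i$ with $y_i\ge0$. We may assume $I\ne\emptyset$.

Since $\|z\|\le1$ and $\langle a_i,z\rangle\ge\delta$ on $I$, we have $\gamma_I\ge\delta$, and hence $\gamma_I\ge\alpha$. Therefore $\alpha\sum y_i\le\|\mathcal Gz-z\|\le2$. Finally, $\langle a_i,x-z\rangle\le\operatorname{res}(x)$ for $i\in I$. ∎

There are $2^N-1$ index sets, but algebraic dependence prevents many of their critical values from being widely separated. Put
$$m:=\min\Big\{\tbinom N2,\ N\dim H\Big\},\qquad K:=N^{2N^2}.$$

**Lemma 4.2.** *No instance has positive critical values $q_0,\dots,q_m$ with $q_0<2^{-K}$ and $q_{j+1}<q_j^K$ for all $j<m$.*

*Proof.* Suppose $\gamma_I>0$. By Carathéodory's theorem, the point of least norm in the convex hull is a combination, with positive weights $y$, of affinely independent $a_i$. These lie in a supporting hyperplane that misses $0$, so they are linearly independent. Their Gram matrix $\Gamma$ satisfies $\Gamma y=\gamma_I^2\mathbf 1$, whence
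$$\gamma_I^2=\frac{\det\Gamma}{\mathbf 1^{T}(\operatorname{adj}\Gamma)\mathbf 1}.\tag{2}$$

Numerator and denominator are integer polynomials in $m$ variables. The variables are the products $\langle a_i,a_j\rangle$ with $i<j$ or, if there are fewer of these, the coordinates of the $a_i$. Both polynomials have degree at most $2$ in each variable. The absolute values of their coefficients sum to at most $\Lambda:=N^{2N+1}$.

Suppose that the $q_j$ exist, and write $t_j:=q_j^2=P_j/Q_j$ as in (2). Let $E:=2(2m+2)^m$ and $U:=E^{m+1}$. We seek a polynomial identity
$$\sum_{\nu\in\{0,\dots,E-1\}^{m+1}}c_\nu\prod_{j=0}^mP_j^{\nu_j}Q_j^{E-1-\nu_j}=0.$$
Comparing coefficients gives at most $(2(m+1)E)^m=U/2$ linear equations in $U$ unknowns. Their coefficients are integers bounded by $A:=\Lambda^{(m+1)E}$. By Siegel's lemma [4, Lemma 2.9.1], such a system has a nonzero integer solution with $|c_\nu|\le UA$. Using $E^2\le2^E$, $2\Lambda\le2^{2N^2}$ and $2m+2\le N^2$, we get
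$$\log_2\sum|c_\nu|\le(m+1)E\log_2(2\Lambda)\le2N^2(2m+2)^{m+1}\le2N^{N^2+2}\le K.$$

Evaluating the identity at the instance gives $\sum c_\nu t^\nu=0$. Let $\nu$ be the least index with $c_\nu\ne0$, in the lexicographic order that compares last entries first. Let $\nu'$ be another such index, and let $j$ be the last position where they differ. Since $K\ge4E$,
$$t^{\nu'}/t^\nu\le t_j\prod_{i<j}t_i^{-E}\le t_j^{1-2E/K}\le q_j<2^{-K}.$$
Thus $1\le|c_\nu|<2^{-K}\sum|c_{\nu'}|\le1$, a contradiction. ∎

## 5 Upper Bounds

Let $(\lambda_n)\subset(0,1]$ tend to $0$ and have divergent sum. Put $\sigma:=1-\tau$ and $\eta:=\varepsilon^2/48$. Fix nondecreasing moduli $\chi$ and $\phi$, with $\phi(l)\ge l$, such that
$$\lambda_n\le1/k\ \text{ for }n\ge\chi(k),\qquad\prod_{i=l+1}^n(1-\sigma\lambda_i)\le\eta\ \text{ for }n\ge\phi(l).$$
Define
$$J_k:=64N^4k^4,\qquad A(k):=\chi(4kJ_k)+J_k,\qquad\Psi(k):=\phi(A(k)).$$

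**Lemma 5.1.** *For all $n\ge A(k)$ we have $\operatorname{res}(u_n)\le1/k$.*

*Proof.* Write $J:=J_k$. Starting from $x_0:=u_{n-J}$, apply the same projections as (1), but with step sizes $0$, to obtain $x_1,\dots,x_J$. Nonexpansiveness gives $\|u_n-x_J\|\le2J/(4kJ)=1/(2k)$.

Since $0\in S$, we have $\|x_{j+1}-x_j\|^2\le\|x_j\|^2-\|x_{j+1}\|^2$. Consequently the squares of the $J/N$ numbers $\|x_{(l+1)N}-x_{lN}\|$ sum to at most $N$. These numbers are nonincreasing, so the last is at most $1/(8Nk^2)$.

The squares of the last $N$ steps therefore sum to at most $1/(4Nk^2)$, and their total length is at most $1/(2k)$. These steps visit every $S_i$. Hence $\operatorname{res}(x_J)\le1/(2k)$. ∎

**Lemma 5.2.** *Suppose $z\in C\cap S^\delta$ satisfies*
$$\langle\mathcal Gz-z,x-z\rangle\le\sigma\big(\eta+\tfrac14\|x-z\|^2\big)\quad\text{for all }x\in C\cap S^{1/k}.\tag{3}$$
*Then $\|u_n-z\|\le\varepsilon/2$ whenever $n\ge\Psi(k)$ and $n\delta\le\eta$.*

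*Proof.* Let $n\ge A(k)$, and write $e_n:=\|u_n-z\|^2$, $w:=T_{[n+1]}u_n$ and $\mu:=\sigma\lambda_{n+1}$. The vector $u_{n+1}-z$ is the sum of $\lambda_{n+1}(\mathcal Gz-z)$ and a vector of norm at most $(1-\mu)\|w-z\|$. By Lemma 5.1 and (3),
$$e_{n+1}\le(1-\mu)^2\|w-z\|^2+2\lambda_{n+1}\langle\mathcal Gz-z,u_{n+1}-z\rangle\le(1-\mu)^2\|w-z\|^2+2\mu\eta+\tfrac\mu2e_{n+1}.$$
Moreover, $\|w-z\|\le\|u_n-z\|+\delta$, and both norms are at most $2$. Therefore
$$e_{n+1}\le(1-\mu)e_n+4\mu\eta+4\delta.$$
By induction, for $n$ as in the statement,
$$e_n\le4\prod_{i=A(k)+1}^n(1-\sigma\lambda_i)+4\eta+4n\delta\le12\eta=\varepsilon^2/4.\qquad∎$$

The next theorem also contains the finitary form of the VIP considered in [12].

**Theorem 5.3.** *For a counterfunction $g$, define*
$$\omega(n):=\Psi\Big(\Big\lceil\frac2{\sigma\eta}\Big(\frac{n+1}\eta\Big)^K\Big\rceil\Big),\qquad n_0:=\omega(0),\qquad n_{j+1}:=\omega(g(n_j)).$$
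*For every instance, some $n\in\{n_0,\dots,n_m\}$ satisfies:*

*(i) $\|u_i-u_l\|\le\varepsilon$ for all $i,l\in[n;g(n)]$;*

*(ii) $\langle\mathcal Gu_n-u_n,x-u_n\rangle\le3\varepsilon$ for all $x\in C$ with $\operatorname{res}(x)\le\eta/(g(n)+1)$.*

*In particular, the depth is at most $\min\{\binom N2,N\dim H\}$. For constant $\mathcal G$ it is also at most $48/\varepsilon^2$.*

*Proof.* Put $\delta_{-1}:=\eta$, $\delta_j:=\eta/(g(n_j)+1)$ and $\alpha_j:=\delta_{j-1}^K$. Then $n_j=\Psi(k_j)$ with $k_j:=\lceil2/(\sigma\eta\alpha_j)\rceil$. Since $\Psi(k)\ge k$, we have $\delta_j<\alpha_j$, and the $n_j$ increase.

By Lemma 4.2, one of the intervals $[\delta_j,\alpha_j)$ with $0\le j\le m$ contains no critical value. The corresponding point $z$ of Lemma 4.1 satisfies (3) with $k=k_j$. So $\|u_i-z\|\le\varepsilon/2$ on $[n_j;g(n_j)]$, which gives (i).

For $x\in C\cap S^{\delta_j}$ we have $\langle\mathcal Gz-z,x-z\rangle\le0$. Replacing $z$ by $u_{n_j}$ changes this expression by at most $6\|u_{n_j}-z\|$, which gives (ii).

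Now let $\mathcal G\equiv c$, so that $\sigma=1$. The numbers $D_j:=\operatorname{dist}(c,S^{\delta_j})^2$ are nondecreasing and lie in $[0,1]$. Hence $D_j-D_{j-1}\le\eta$ for some $0\le j\le1/\eta$. Put $z:=P_{S^{\delta_j}}c$. If $x\in S^{1/k_j}$, then $(x+z)/2\in S^{\delta_{j-1}}$, so
$$D_j-\eta\le\big\|c-\tfrac{x+z}2\big\|^2=D_j-\langle c-z,x-z\rangle+\tfrac14\|x-z\|^2.$$
This is (3), and we conclude as before. ∎

For $\lambda_n=1/n$ one can take $\chi(k)=k$ and $\phi(l)=\lceil(l+1)\eta^{-1/\sigma}\rceil$. For fixed $N$, $\tau$ and a polynomial $g$, the rate is then bounded by a polynomial in $1/\varepsilon$.

**Corollary 5.4.** *Let $\mathcal G\equiv c$, and let $\gamma$ be the least positive critical value. Then $\|u_n-P_Sc\|\le\varepsilon/2$ for all $n\ge\Psi(\lceil2/(\eta\gamma)\rceil)$.*

*Proof.* Apply Lemmas 4.1 and 5.2 with $\alpha=\gamma$, and let $\delta\to0$. Then $P_{S^\delta}c\to P_Sc$. ∎

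## 6 Lower Bounds for Continuous Methods

Fix a unit vector $c\in H$. We now use only instances with $b_i=0$, $\mathcal G\equiv c$ and $u_0=c$. Such an instance is given by $a=(a_1,\dots,a_N)$, and its solution is $P(a):=P_Sc$. Constant maps are $\tau$-contractions, so lower bounds for these instances hold for every $\tau$.

A *continuous method* is a sequence of continuous maps $a\mapsto u_n(a)\in H$ converging pointwise to $P$. The HSDM is one by Corollary 5.4. Dykstra's algorithm is another (see [15]). Rates and depth are defined as in Section 3.

**Definition 6.1.** An *$\varepsilon$-flag of length $B$* consists of nonempty sets $X_0,\dots,X_B$ of instances such that, for $1\le k\le B$,
$$X_{k-1}\subseteq\overline{X_k},\qquad\|P(a)-P(a')\|\ge3\varepsilon\quad(a\in X_{k-1},\ a'\in X_k).$$

**Lemma 6.2.** *If there is an $\varepsilon$-flag of length $B\ge1$, then every continuous method has depth at least $B$. Moreover, for each method there is a counterfunction $\omega_0$ such that all its rates satisfy*
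$$\Phi(\omega_0\circ h)>h^{(B)}(0)\quad\text{for every counterfunction }h.$$

*Proof.* Fix $a^0\in X_0$. Given $n_1\le\dots\le n_B$, we choose $a^k\in X_k$ and indices $n_k\le i_k<j_k$, depending only on $n_1,\dots,n_k$, such that
$$\|u_{i_l}(a^k)-P(a^{l-1})\|<\varepsilon,\qquad\|u_{j_l}(a^k)-P(a^l)\|<\varepsilon\qquad(1\le l\le k).$$
Given $a^{k-1}$, first choose $i_k$ by convergence at $a^{k-1}$. Next choose $a^k$ so close to $a^{k-1}$ that the finitely many strict inequalities obtained so far persist. Finally choose $j_k$ by convergence at $a^k$. For the instance $a^B$ we then have $\|u_{i_k}-u_{j_k}\|>\varepsilon$ for all $k$.

Let $\omega_0(n)$ be the largest $j_k$ arising from any $k$ and any $n_1\le\dots\le n_k\le n$. It follows that $\Phi(g)>n_B$ whenever each interval $[n;g(n)]$ with $n\le n_B$ contains some $[n_k;\omega_0(n_k)]$. Taking $n_k:=h^{(k)}(0)$ gives the second claim.

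Suppose the depth were at most $B-1$, witnessed by $\omega$. We may assume $\omega(n)\ge n$. Put $n_1:=\omega(0)$ and $n_{k+1}:=\omega(\omega_0(n_k))$. For $n\le n_B$ let $g(n):=\omega_0(n_k)$, where $k$ is least with $n\le n_k$. For $n>n_B$ let $g(n):=\omega_0(n)$. Then $(\omega\circ g)^{(B-1)}(\omega(0))=n_B$, a contradiction. ∎

It is convenient to construct flags from *systems* $f=(f_1,\dots,f_{N-1})$ of linear forms on a Euclidean space $E$ containing $c$. Zero forms are allowed. We associate with $f$ the $N$ half-spaces
$$-x_0\le0,\qquad x_0+f_i(x)\le0\quad(1\le i<N)$$
in $\mathbb R\oplus E$. Their unit normals depend continuously on $f$. The projection of $(0,c)$ onto their intersection is $(0,P_{K(f)}c)$, where
$$K(f):=\{x:f_i(x)\le0\text{ for all }i\}.$$
Shorter systems are padded with zero forms. We embed $\mathbb R\oplus E$ isometrically into $H$ so that $(0,c)$ is the given unit vector.

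**Theorem 6.3.** *Let $4\le d:=\dim H\le\infty$ and $0<\varepsilon\le1/18$, and put $W:=\min\{N^2,Nd,\varepsilon^{-2}\}$. Every continuous method has depth at least $W/1296$. The HSDM with constant $\mathcal G$ has depth at most $48W$.*

*Proof.* The upper bound is Theorem 5.3. For the lower bound, let $M,R\ge1$, $e:=(1,0,0)$, and
$$v_j:=\Big(1,\ 2-\frac jM,\ \frac{j\bmod2}{\sqrt M}\Big),\qquad z_0:=e,\qquad z_j:=e-\frac{v_j}{\|v_j\|^2}\qquad(1\le j\le M).$$
For $l<j$ we have $\langle v_l-v_j,v_j\rangle\ge1/M-1/M=0$, and hence $\langle v_l,z_j\rangle\le0$. So $z_j$ is the projection of $e$ onto $\{x:\langle v_l,x\rangle\le0\text{ for }l\le j\}$. Comparing third coordinates gives $\|z_j-z_{j-1}\|\ge1/(6\sqrt M)$.

Let $E:=(\mathbb R^3)^R$ and $c:=R^{-1/2}(e,\dots,e)$. We use $M$ forms $f_1,\dots,f_M$, and four closing forms for each block except the last. Initially all forms are zero; this is $X_0$. For $r=1,\dots,R$, proceed as follows.

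- For $j=1,\dots,M$, add an arbitrary positive multiple of $\langle v_j,x_r\rangle$ to $f_j$. The systems obtained at this point form $X_{(r-1)M+j}$.
- If $r<R$, set the closing forms of block $r$ to positive multiples of $x_{r,1}$, $x_{r,2}$, $x_{r,3}$ and $-x_{r,1}-x_{r,2}-x_{r,3}$. They force $x_r=0$.

Every change can be arbitrarily small. For $f\in X_{(r-1)M+j}$ the blocks before $r$ vanish on $K(f)$, so the projection is
$$R^{-1/2}(0,\dots,0,z_j,e,\dots,e).$$
We thus have an $\varepsilon$-flag of length $RM$ whenever $RM\le Q:=\lfloor1/(324\varepsilon^2)\rfloor$. It needs $M+4R-3$ half-spaces and dimension $3R+1$.

These requirements are met if
$$M\le M_0:=\lfloor N/2\rfloor,\qquad R\le R_0:=\min\{\lceil N/8\rceil,\lfloor(d-1)/3\rfloor\}.$$
Take $M:=\min\{M_0,Q\}$ and $R:=\min\{R_0,\lfloor Q/M\rfloor\}$. Since $M_0R_0\ge N\min\{N,d\}/24$, we get $RM\ge\min\{M_0R_0,Q/2\}\ge W/1296$. ∎

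## 7 The Sharp Leading Constant

The preceding construction spends three coefficients on each step of the flag. To match Theorem 5.3 we need essentially one step per coefficient of a triangular matrix. We build a triangular system, the *clock*, whose solution set shrinks whenever a coefficient below the diagonal is switched on. Another $O(N^{2/3})$ inequalities amplify almost all these changes so that they move the projection by a fixed amount.

### The inequalities

Fix an integer $L\ge2$. Put $q:=L^2$, and let $0<\theta\le1/(2q^4)$. The coordinates of $E$ are
$$y_1,\dots,y_{L^3},\qquad p_a\ \ (a\in\mathbb Z/q\mathbb Z),\qquad s_r,t_r\ \ (1\le r\le q).$$
Let $e_l$ be the unit vector of the coordinate $y_l$. The anchor $c$ has $s_r=1$ for all $r$, and all other coordinates $0$. Its norm is $L$; we rescale at the end.

There are $L^3+1$ *clock forms*. In order of creation they occupy the positions $0,1,-1,2,-2,\dots$, and each is zero until it is created. The *label* of a clock form is its position modulo $q$. Let $U_a$ be the sum of the clock forms with label $a$, and put $p:=q^{-1}\sum_ap_a$. The system consists of the following inequalities.

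- **(C)** $\varphi\ge0$ for every clock form $\varphi$.
- **(G)** $p_a\le U_a$ and $p_a\le U_0$ for every $a$.
- **(T)** $\xi_b\le p$ for $1\le b\le q$, where the forms $\xi_b$ are initially zero.
- **(Z)** Three closing inequalities for each $r<q$, initially $0\le0$.

Together these need $L^3+6L^2-1$ half-spaces, in dimension $L^3+3L^2+1$.

### The rounds

The construction runs through rounds $m=1,\dots,L^3$; in this section $m$ denotes the round. At the start of round $m$, the first $m$ clock forms occupy an interval of positions. List them from one end to the other as $\varphi_1,\dots,\varphi_m$, with the newest last. They involve only $y_1,\dots,y_m$. We maintain numbers $h_l>0$ and vectors $w_l\in\operatorname{span}\{e_1,\dots,e_m\}$ such that

(a) $y_m=\sum_l\varphi_l/h_l$;

(b) $h_1\le\theta$ and $h_{l+1}\le\theta h_l$;

(c) $\varphi_l(w_l)=h_l$, $\ \varphi_{l'}(w_l)=0$ for $l'\ne l$, and $\|w_l-e_m\|\le\theta$.

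For $m=1$ take $\varphi_1:=\theta y_1$, $h_1:=\theta$ and $w_1:=e_1$.

Call $j$ a *leader* of the round if $\varphi_j$ has label $0$. A round has at most $L$ leaders. *Batch* $r$ consists of the rounds $(r-1)L<m\le rL$. Number its at most $q$ leaders $b=1,2,\dots$, first by round and then by $j$. Within batch $r$ write
$$\kappa_b:=q+1-b,\qquad\ell_b:=s_r+\kappa_bt_r.$$
At the start of each round, for each of its leaders $j$ with number $b$, add $h_j\ell_b$ to $\xi_b$.

During round $m$, the next clock form $\psi$ is built one term at a time. At *stage* $(m,i)$, where $1\le i\le m+1$, it is
$$\psi=-\sum_{l<i}\zeta_l\varphi_l,\qquad0<\zeta_1\le\theta,\quad0<\zeta_{l+1}\le\theta\zeta_l.$$

To pass from stage $(m,m+1)$ to round $m+1$, add $\beta y_{m+1}$ to $\psi$, with $\beta>0$ small. The new list is $\varphi_m,\dots,\varphi_1,\psi$. We assign

- to $\varphi_l$ the number $\beta/\zeta_l$ and the vector $e_{m+1}+\dfrac\beta{\zeta_lh_l}w_l$;
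- to $\psi$ the number $\beta$ and the vector $e_{m+1}$.

Property (a) holds because $\beta y_{m+1}=\psi+\sum\zeta_l\varphi_l$. The equalities in (c) follow by substitution, and the ratios in (b) follow from those of the $\zeta_l$. The two remaining bounds hold for all sufficiently small $\beta$, and we admit any such $\beta$.

If batch $r$ has just ended, we also set its closing inequalities to
$$\beta s_r\le0,\qquad\beta t_r\le0,\qquad-\beta(s_r+t_r)\le0.$$
They force $s_r=t_r=0$.

Let $X_{m,i}$ be the set of systems obtainable at stage $(m,i)$. The change from one stage to the next tends to $0$ with the new parameter $\zeta_i$ or $\beta$. This includes the terms added to the $\xi_b$. Hence each $X_{m,i}$ lies in the closure of every later such set.

### The distance at each stage

Call stage $(m,i)$ *counted* if round $m$ has a leader $j\ge i$. Let $j$ be the first such leader, $b$ its number and $r$ the batch. Put
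$$k:=j-i+1\in\{1,\dots,q\},\qquad\varrho:=k/q,\qquad\Delta:=1+\kappa_b^2+\varrho^2\le2q^2.$$

**Lemma 7.1.** *At a counted stage, uniformly over $f\in X_{m,i}$,*
$$\operatorname{dist}(c,K(f))^2=r-1+\frac1\Delta+O_L(\theta).$$

*Proof.* We first bound the distance from below. On $K(f)$, the coordinates $s_{r'},t_{r'}$ with $r'<r$ vanish by (Z). By (C), $\psi=0$ and $\varphi_l=0$ for $l<i$. From (a) and (b),
$$U_0\le\sum_{l\ge j}\varphi_l\le h_jy_m,\qquad\sum_{l>j}\varphi_l\le\theta h_jy_m.$$
The forms $\varphi_i,\dots,\varphi_j$ carry $k$ distinct labels. For these labels we use $p_a\le U_0$. For the others we use $p_a\le U_a\le\theta h_jy_m$. This gives $p\le(\varrho+\theta)h_jy_m$.

On $K(f)$ we have $\xi_b=h_j\ell_b$, so (T) implies
$$s_r+\kappa_bt_r\le(\varrho+\theta)y_m.$$
The squared distance is therefore at least $r-1+\big(1+\kappa_b^2+(\varrho+\theta)^2\big)^{-1}$.

For the upper bound we exhibit a point of $K(f)$. Set $(s_{r'},t_{r'}):=(0,0)$ for $r'<r$, and $(s_{r'},t_{r'}):=(1,0)$ for $r'>r$. Further, set
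$$(s_r,t_r):=\Big(1-\frac1\Delta,\ -\frac{\kappa_b}\Delta\Big),\qquad y:=\frac\varrho\Delta\sum_{l=i}^j\frac{h_j}{h_l}w_l,\qquad p_a:=U_a(y).$$
By (c), $\varphi_l(y)=\varrho h_j/\Delta$ for $i\le l\le j$, and all other clock forms vanish. Thus (C), (G) and (Z) hold, and $p=\varrho^2h_j/\Delta$.

To check (T), observe that
$$\ell_{b'}=\frac{\kappa_b(\kappa_b-\kappa_{b'})+\varrho^2}\Delta\le1.$$

- For $b'<b$ this is nonpositive, so $\xi_{b'}\le0\le p$.
- For $b'=b$ we have $\xi_b=p$.
- For $b'>b$, either $\xi_{b'}$ vanishes at our point, or $b'$ numbers a later leader of the current round. In the second case $\xi_{b'}\le\theta h_j\le p$, because $\varrho^2/\Delta\ge1/(2q^4)$.

Finally, $\|y\|\le\frac\varrho\Delta\cdot\frac{1+\theta}{1-\theta}$ and $0\le p_a\le\theta$. The squared distance of this point from $c$ is therefore at most
$$r-1+\frac{1+\kappa_b^2+\varrho^2}{\Delta^2}+O_L(\theta).\qquad∎$$

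**Theorem 7.2.** *Let $\dim H\ge N$ and $0<\varepsilon\le N^{-5}/36$. Every continuous method has depth at least*
$$N^2/2-10N^{5/3}.$$
*For such $H$ and $\varepsilon$, the depth of the HSDM is therefore $N^2/2+O(N^{5/3})$, for every $\tau<1$ and all step sizes in $(0,1]$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$.*

*Proof.* The lower bound is trivial for $N\le8000$. Otherwise take $L:=\lfloor N^{1/3}\rfloor-2$. The construction then uses at most $N$ half-spaces and $N$ dimensions.

Consider two consecutive counted stages in the same batch. Either $k$ decreases by $1$ and $b$ stays fixed, or $\kappa_b$ decreases by $1$. In both cases $\Delta$ decreases by at least $q^{-2}$. So $r-1+1/\Delta$ increases by at least $1/(4q^6)$. Between batches it increases by at least $1/2$.

Choose $\theta$ so small that, by Lemma 7.1, the squared distances at consecutive counted stages differ by at least $1/(6q^6)$. All distances are at most $L$, and the $K(f)$ are cones. After $c$ is replaced by $c/L$, the projections at consecutive counted stages are therefore at least $1/(12L^{14})\ge3\varepsilon$ apart. Hence the counted stages form an $\varepsilon$-flag.

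In round $m$, at most $q-1$ of the stages $1\le i\le m$ are not counted. The length of the flag is thus
$$B\ge\binom{L^3-q+2}2-1\ge\frac{(L^3-L^2)^2}2\ge\frac{(N-10N^{2/3})^2}2\ge\frac{N^2}2-10N^{5/3}.$$
Now apply Lemma 6.2 and Theorem 5.3. ∎

For the HSDM, polynomial counterfunctions already exhibit this depth.

**Corollary 7.3.** *Let $N>8000$, let $H$ and $\varepsilon$ be as in Theorem 7.2, and let $\lambda_n=1/n$. Let $\Phi^*$ be the least rate of metastability of the HSDM over all instances, and put $g_s(n):=(n+2)^s$. There are $c_1,c_2>0$, depending on $N,\varepsilon,\tau$, such that for all sufficiently large integers $s$,*
$$c_1\,s^{N^2/2-10N^{5/3}}\le\log\Phi^*(g_s)\le c_2\,s^{\binom N2}.$$

*Proof.* The upper bound follows from Theorem 5.3, since $\omega$ is polynomially bounded. For the lower bound we show that $\omega_0$ in Lemma 6.2 can be polynomially bounded for the flag above. Implied constants depend only on $N$ and $\varepsilon$.

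Choose $\theta$ and all parameters as reciprocals of integers. Suppose $Q\ge2$ bounds $n_k$, the indices already chosen, and the denominators of the parameters of $a^{k-1}$. The coefficients of the forms are fixed Laurent polynomials in the parameters. So they have a common denominator and size at most $Q^{O(1)}$.

Every nonzero Gram determinant of the normals is then at least $Q^{-O(1)}$. By (2), so is every positive critical value. Corollary 5.4 now provides $i_k\le Q^{O(1)}$ with error at most $\varepsilon/2$.

By nonexpansiveness, $u_n$ is $O(n)$-Lipschitz in the coefficients. We can therefore pass to $a^k$, with new denominators at most $Q^{O(1)}$, while moving each iterate used so far by less than $\varepsilon/(2B)$. Corollary 5.4 then provides $j_k\le Q^{O(1)}$, again with error at most $\varepsilon/2$. There are only $B$ steps, so $\omega_0(n)\le(n+2)^A$ for some constant integer $A$.

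Put $h(n):=(n+2)^{\lfloor s/A\rfloor}-2$. Then $\omega_0\circ h\le g_s$, and Lemma 6.2 gives
$$\Phi^*(g_s)>h^{(B)}(0)=2^{\lfloor s/A\rfloor^B}-2.\qquad∎$$

**Remark 7.4.** The lower bounds also constrain any improvement of the theorem for finite families in [12]. Metric projections satisfy Bauschke's condition [3], and they do so with a modulus that depends only on their number and the diameter (see [12, Section 7] and [7]). So all our examples with a given $N$ share the same moduli.
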